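# On Saving Outliers When Every Tuple Is Dirty: Recovery from Randomly Located Errors under Distance Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Outlier saving repairs a dirty tuple by moving it, as little as possible, to a place where it has $\eta$ neighbors within distance $\varepsilon$. Its known guarantees bound the cost of the move, not the distance to the truth, and it needs inliers to move towards. In this paper, we prove recovery guarantees that need no clean tuple. The true table has $n$ tuples and $m$ bounded attributes, and is arbitrary apart from meeting the distance constraints. Each cell is exposed independently with a fixed probability $p<1/2$, and an adversary rewrites the exposed cells. We obtain three results.

1. For categorical and $L^1$ distances and $\eta\ge C\log m$, every minimum-change repair of the table has average error $O(\varepsilon+\log(2n/\eta))$ per tuple. This bound, capped at $m$, is optimal when $n\ge4\eta$.
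2. For squared Euclidean distances, including Hamming distance, and any fixed $\gamma>0$, a polynomial-time algorithm recovers *every* tuple. The error is $O(\varepsilon+(nm)^\gamma\sqrt m)$ if $\eta\ge(nm)^\gamma$, and $O(\varepsilon+(nm)^\gamma)$ if $\eta\ge(nm)^\gamma\sqrt n$.
3. For $n=m$, under the planted clique conjecture at edge density $p$, neither the error $\sqrt m$ nor the threshold $\sqrt n$ can be improved by a polynomial factor.

DBSCAN on the output of the algorithm returns the true clusters whenever their separation exceeds a constant multiple of its error bound. The algorithm is theoretical, and its running time has a large exponent.

## 1 INTRODUCTION

Errors in a few cells can turn a tuple into an outlier and break up its cluster. Song, Gao, Huang and Wang [23] proposed to *save* such tuples. Their method, DISC, adjusts an outlier minimally until it has $\eta$ neighbors within distance $\varepsilon$ among the inliers. They analyze the cost of the adjustment. Whether the adjusted values are near the true ones, and whether the true clusters come back, they study by experiment.

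We answer these two questions by proof. The hard case is a wide table. If each of $m$ cells is wrong with probability $p$, only a fraction $(1-p)^m$ of the tuples is clean [2], and there may be no inlier to start from.

### 1.1 Saving Outliers without Inliers

Our only structural assumption is that the *true* table meets the distance constraints. It may have high rank and many clusters of any shape. We assume no distribution on it, and recovering its values needs no separation between clusters.

**Example 1.** *Consider $n$ machines with $m=n$ Boolean sensors. They form $n^{0.9}$ groups of $\eta=n^{0.1}$ identical tuples. Each group has ones on its own random set of $n^{0.6}$ attributes, so two groups differ in about $2n^{0.6}$ cells. Now flip every cell with probability $0.4$. Any two dirty tuples differ in about $0.48n$ cells. With a small $\varepsilon$, all tuples are outliers. If $\varepsilon$ is raised until some tuples become inliers, those tuples keep their $0.4n$ errors.*

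We show that the distance constraints nevertheless determine the truth almost completely. Table 1 shows how much of it can be found efficiently.

**Table 1: Error per tuple for Boolean tables with $n=m$, $\varepsilon=0$, and any small fixed $\gamma>0$**

| Neighbor threshold | Unlimited time (average error) | Polynomial time |
|---|---|---|
| $C\log n\le\eta\le\operatorname{polylog}n$ | $\Theta(\log n)$ | open; evidence for $n^{1-o(1)}$ on the worst tuple |
| $n^\gamma\le\eta\le n^{1/2-\gamma}$ | $\Theta(\log n)$ | $O(n^{1/2+\gamma})$; $n^{1/2-\gamma}$ is impossible under planted clique |
| $n^{1/2+\gamma}\le\eta\le n/4$ | $\Theta(\log(n/\eta))$ | $O(n^\gamma)$ |

### 1.2 Random Values versus Adversarial Values

We assume that errors strike at random places, but assume nothing about the wrong values. Wrong units and stuck sensors do not average out.

This defeats the usual tools. Two tuples share about $p^2m$ exposed cells, so the adversary can fake or hide their similarity. Approximating the minimum cost is not enough either, since one percent of the cost can pay for $0.01pm$ wrong cells per tuple.

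Our algorithm searches jointly for a table, its neighborhoods, and an error pattern that looks random. To compare two such explanations at a tuple, we pass through one of its neighbors, called an *anchor*. The discrepancy at the anchor is one vector shared by a whole neighborhood, and one vector cannot align with the errors of many tuples. This argument needs no clean anchor and works at all distance scales at once. Each round of the algorithm uses it to shrink the set of badly repaired tuples by a polynomial factor.

### 1.3 Contribution

We prove that minimum change under distance constraints recovers the truth on average, for categorical and $L^1$ distances (Theorem 5). Once $\eta\ge C\log m$, the bound does not depend on $m$, and for $n\ge4\eta$ it is optimal (Proposition 3).

Our main result is a polynomial-time algorithm for squared Euclidean distances. When $\eta\ge(nm)^\gamma$, it recovers every tuple, for every fixed $p<1/2$ (Theorem 9). It yields the exact clusters when they are sufficiently separated (Corollary 10).

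We show that the exponents of this algorithm are optimal for $n=m$ under the planted clique conjecture (Theorem 1). For polylogarithmic $\eta$ we prove a lower bound only against low-degree tests (Proposition 2).

## 2 PROBLEM STATEMENT

Section 2.1 fixes the distances and constraints, Section 2.2 defines the recovery problem, and Section 2.3 analyzes its hardness.

### 2.1 Preliminaries on Distance Constraints

*2.1.1 Distance Function.* A table $X$ has tuples (rows) $X_1,\dots,X_n$ and $N=nm$ cells $X_{ij}$. Attribute $j$ has a distance $d_j$, and $\Delta(x,y)=\sum_j d_j(x_j,y_j)$ for tuples $x,y$. For tables, $\Delta(X,Z)=\sum_i\Delta(X_i,Z_i)$. We use two settings.

- In the *$L^1$ setting*, an attribute is either categorical, with a finite domain and 0/1 distance, or numerical in $[0,1]$, with absolute difference.
- In the *Euclidean setting*, values are rational vectors in the unit ball of $\mathbb R^q$, and $d_j(x,y)=\|x-y\|^2$. Thus $\Delta$ is the *squared* $L^2$ distance. Categorical attributes are covered by scaled indicator vectors.

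Boolean tables with Hamming distance belong to both settings. In the Euclidean setting we allow outputs outside the attribute domains. Rounding each cell to a nearest domain value multiplies the error by at most 4.

*2.1.2 Distance Constraints.* We apply the constraints of [10, 23] to the whole table.

**Definition 1 (Dense Table).** *A table is $(\varepsilon,\eta)$-dense if every tuple has at least $\eta$ tuples, itself included, at distance $\Delta\le\varepsilon$.*

### 2.2 Value Adjustment for Recovery

Throughout, $p\in(0,1/2)$ is a fixed rational and $h=1-2p$.

**Definition 2 (Recovery).** *A true table $X$ is fixed. Independent Bernoulli($p$) variables $e_{ij}$ mark the exposed cells. An adversary sees $X$ and $e$, and writes arbitrary domain values into the exposed cells, giving the dirty table $Y$. From $Y,\varepsilon,\eta$, an algorithm must output a table $\hat X$. Its error on tuple $i$ is $\Delta(X_i,\hat X_i)$, and its average error is $\Delta(X,\hat X)/n$.*

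The adversary may leave exposed cells unchanged, so unequal error rates below $p$ are covered. The condition $p<1/2$ is necessary, since at $p=1/2$ the adversary can make a Boolean $Y$ independent of $X$. The letter $C$ denotes constants that depend only on $p$ and $\gamma$ and may change from line to line.

### 2.3 Hardness Analysis

We use the *planted clique conjecture at density $p$* (see [4]). It states that, for every fixed $\alpha>0$, no randomized polynomial-time algorithm distinguishes with constant advantage between $G(V,p)$ and the same random graph with a clique planted on $\lceil V^{1/2-\alpha}\rceil$ random vertices.

**Theorem 1.** *Assume this conjecture. Fix $\gamma\in(0,1/2)$, and let $m=n$ and $\eta\le n^{1/2-\gamma}$. No randomized polynomial-time algorithm achieves average error at most $n^{1/2-\gamma}$ with probability $2/3$, for every $(0,\eta)$-dense Boolean table and every adversary.*

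*Proof.* Suppose one does. Take a graph on $V=3n/2$ vertices that may contain a planted clique of size $K=\lceil V^{(1-\gamma)/2}\rceil$. Let $B$ be the matrix of edges between the first $n/2$ vertices (rows) and the other $n$ (columns). With probability $1-o(1)$, a planted clique has $u\ge K/4$ rows and $v=K-u\ge K/4$ columns. We try every such pair $(u,v)$.

Append $n/2$ rows of independent Bernoulli($p$) entries to $B$. Among them, form $\lfloor n/(2u)\rfloor$ disjoint groups of $u$ rows. Give each group its own uniformly random set of $v$ columns, and set those entries to 1. Shuffle all rows, run the algorithm on the resulting table $Y$, and round the output to Boolean values. Answer "planted" if some output tuple has a support $T$ such that $|T|\ge K/5$ and at least $K/4$ rows of $B$ have ones on 90% of $T$.

Without a clique, this answer requires an $a\times b$ submatrix of $B$ of density at least $0.9$, with $a,b\ge K/5$. By Hoeffding's inequality, this has probability at most $\sum_{a,b}n^{a+b}e^{-0.32ab}=o(1)$.

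With a clique and the correct $(u,v)$, the clique supplies one more group, distributed exactly like the others. Hence $Y=X\vee e$, where $X$ consists of groups of $u\ge\eta$ equal rows and at least $n/2-u\ge\eta$ zero rows. This is a valid instance.

The groups cover at least $n/2$ rows. Given the groups, $X$ and $Y$, the group of the clique is uniform among them. So when the algorithm succeeds, a random row of that group has expected error $O(n^{1/2-\gamma})=o(K)$ after rounding. With probability at least $2/3-o(1)$, some output support therefore differs from the columns of the clique in $o(K)$ places, and we answer "planted". □

For very small $\eta$ the problem appears to be much harder. The next result uses moment matching, as in [9]. A related biclique construction appears in [5].

**Proposition 2.** *Let $m=n$, let $t\ge1$ be an integer with $(2\eta/p)^t\le n^{1/4}$, and put $\omega=\frac14(2\eta/p)^{-t}$. Let $Y^0$ have independent Bernoulli($p/2$) entries, which an adversary can produce from the zero table. There is a random $(0,\eta)$-dense Boolean table, having $\eta$ equal tuples of weight $\mathrm{Binomial}(n,\omega)$, and an adversary whose output $Y$ satisfies*

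$$|\mathbb EF(Y)-\mathbb EF(Y^0)|\le o(1)\sqrt{\operatorname{Var}F(Y^0)}$$

*for every polynomial $F$ of degree at most $t^2/4$.*

*Proof.* Let $\chi$ be a Bernoulli($p/2$) bit standardized to mean 0 and variance 1. Then $|\chi|\le\chi(1)=\kappa$, where $1+\kappa^2=2/p$. Write $\chi_A$ for the product over a set $A$ of positions, and $\pi$ for the law of $\eta$ independent Bernoulli($p/2$) bits. The function $\psi=\sum_{A\subseteq[\eta],\,|A|\le t}\kappa^{|A|}\chi_A$ has mean 1 under $\pi$, and $\omega|\psi|\le1/4$.

Choose a uniformly random set $S$ of $\eta$ rows. Outside $S$, let $X$ be zero and let $Y$ be distributed as $Y^0$. On $S$, treat the columns independently. With probability $\omega$, both $X$ and $Y$ are all ones. Otherwise $X$ is zero and $Y$ has law $(1-\omega\psi)\pi/(1-\omega)$. Under this law each bit, given the preceding ones, equals 1 with probability at most $\frac53\cdot\frac p2<p$. An adversary can therefore generate it cell by cell, by setting exposed cells to 1 with suitable probabilities.

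For a nonempty $A\subseteq S$ within one column, $\mathbb E\chi_A$ is 0 if $|A|\le t$, and $\omega\kappa^{|A|}$ otherwise. Now let $A$ be a nonempty set of at most $t^2/4$ cells that meets $r$ rows and $c$ columns. Then $\mathbb E\chi_A(Y)=0$ unless $r>t$ and $c\le t/4$. Only choices of $S$ containing the $r$ rows contribute, so $|\mathbb E\chi_A(Y)|\le(\eta/n)^r\kappa^{|A|}$.

There are at most $n^r$ choices of rows and $(n+1)^{t/4}$ choices of columns. For each choice, the sum of $\kappa^{2|A|}$ is at most $(2/p)^{rc}$. Hence

$$\sum_A(\mathbb E\chi_A(Y))^2\le\sum_{r>t}\left(\frac{\eta^2(2/p)^{t/4}(n+1)^{1/4}}{n}\right)^r=o(1),$$

because $\eta^2(2/p)^{t/4}\le\sqrt n$. The $\chi_A$ are orthonormal under $Y^0$, so Cauchy–Schwarz completes the proof. □

For polylogarithmic $\eta$, take $t=\lceil(\log n)^{3/4}\rceil$. Tests of degree $\frac14(\log n)^{3/2}$ then miss tuples of weight $n^{1-o(1)}$. This is evidence of hardness, not a lower bound for all efficient algorithms.

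## 3 RECOVERY ALGORITHM

Sections 3.1 and 3.2 bound the error attainable with unlimited time. Section 3.3 gives the polynomial-time algorithm, and Section 3.4 proves its guarantee.

### 3.1 Lower Bound

Intuitively, three things cannot be repaired: variation inside a neighborhood, the cells that say which neighborhood a tuple belongs to, and attributes that are wrong throughout a neighborhood.

**Proposition 3.** *Let $n\ge2\eta$. For every algorithm, there are an $(\varepsilon,\eta)$-dense Boolean table and an adversary for which the expected average error is*

$$\Omega\left(\min\left\{m,\ \lfloor\varepsilon\rfloor+\left\lfloor\log_2\tfrac n{2\eta}\right\rfloor+mp^{2\eta}\right\}\right).$$

*Proof.* By rounding, assume the output is Boolean. The adversary flips all exposed cells. We give one random dense table for each term. Cells not mentioned are zero.

First, fill $\min\{m,\lfloor\varepsilon\rfloor\}$ attributes with independent uniform bits. Each is guessed wrongly with probability at least $p$.

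Second, use $\min\{m,\lfloor\log_2\frac n{2\eta}\rfloor\}$ attributes. List every pattern on them $\eta$ times, which takes at most $n/2$ rows. Fill these attributes in the remaining rows with independent uniform bits. Again each is guessed wrongly with probability at least $p$.

Third, split the rows into groups of size between $\eta$ and $2\eta$, and give each group an independent uniform tuple. The best guess for a cell is the majority within its group. It is wrong with probability at least $p^{2\eta}$. □

### 3.2 Upper Bound

A *minimum-change repair* of $Y$ is an $(\varepsilon,\eta)$-dense table $\hat X$ that minimizes $\Delta(Y,\hat X)$. It is the table-wide version of the adjustment in [23]. We first recall a standard grouping step [1, 7].

**Lemma 4.** *Given $n$ tuples in a metric space, let $\rho_i$ be the distance from tuple $i$ to its $\eta$-th nearest tuple, itself included. The tuples can be split into groups of size at least $\eta$, each with a leader, so that tuple $i$ is within $2\rho_i$ of its leader.*

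*Proof.* Scan the tuples by increasing $\rho_i$. Make $i$ a leader unless an earlier leader lies within $2\rho_i$. Then assign every tuple to a nearest leader. Distinct leaders $a,b$ are more than $2\max\{\rho_a,\rho_b\}$ apart. So all tuples within $\rho_a$ of $a$ are assigned to $a$. □

The next theorem does not require the truth to be dense.

**Theorem 5.** *In the $L^1$ setting, let $X$ be any table, and let $\rho$ be the average of its radii $\rho_i$. With probability at least $1-e^{-n}$, for every adversary, every minimum-change repair satisfies*

$$\frac{\Delta(X,\hat X)}n\le2\varepsilon+\frac{4(\varepsilon+\rho)}h+\frac8{h^2}\left(1+\ln\frac n\eta+\frac m\eta e^{-h^2\eta/16}\right).$$

*The same bound holds in expectation.*

*Proof.* Apply Lemma 4 to $X$ and to $\hat X$, and replace each tuple by its leader. This gives $(0,\eta)$-dense tables $X^\circ$ and $Z$ with $\Delta(X,X^\circ)\le2\rho n$ and $\Delta(\hat X,Z)\le2\varepsilon n$. By minimality,

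$$\Delta(Y,Z)\le\Delta(Y,X^\circ)+2\varepsilon n\le\Delta(Y,X)+2(\varepsilon+\rho)n.$$

In each cell, $d_j(Y_{ij},Z_{ij})-d_j(Y_{ij},X_{ij})\ge(1-2e_{ij})\,d_j(X_{ij},Z_{ij})$. Put $\sigma_{ij}=2e_{ij}-1+h/2$. Then

$$\tfrac h2\Delta(X,Z)\le2(\varepsilon+\rho)n+\sum_{i,j}\sigma_{ij}\,d_j(X_{ij},Z_{ij}).\tag{1}$$

The variable $\sigma_{ij}$ has mean $-h/2$ and range 2. Hoeffding's lemma gives $\mathbb E\exp(h\sigma_{ij}/2)\le\exp(-h^2/8)$.

Each distance has the form $d_j(x,y)=2\Pr_\phi[\phi(x)\ne\phi(y)]$ for a random Boolean function $\phi$. For a categorical attribute, $\phi$ is uniformly random. For a numerical one, $\phi$ is a threshold at a uniform point of $[0,2]$.

Fix a set $G$ of at least $\eta$ rows and an attribute $j$. For $b\in\{0,1\}$, let $S_b$ be the sum of $\sigma_{ij}$ over the rows $i\in G$ with $\phi(X_{ij})=b$. For every value $z$,

$$\sum_{i\in G}\sigma_{ij}\,d_j(X_{ij},z)\le\Phi_{G,j}:=2\,\mathbb E_\phi\max\{S_0,S_1\}.$$

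One of $S_0,S_1$ has at least $\eta/2$ terms. By Jensen's inequality,

$$\mathbb E\exp(h\Phi_{G,j}/4)\le\mathbb E_\phi\,\mathbb E\left[\exp(hS_0/2)+\exp(hS_1/2)\right]\le1+e^{-h^2\eta/16}.$$

For a fixed partition into groups of size at least $\eta$, there are at most $nm/\eta$ variables $\Phi_{G,j}$, and they are independent. There are at most $(n/\eta)^n$ such partitions. Let $\Phi$ be the maximum of $\sum_{G,j}\Phi_{G,j}$ over them. Then

$$\ln\mathbb E\exp(h\Phi/4)\le n\ln\frac n\eta+\frac{nm}\eta e^{-h^2\eta/16}.$$

The right side bounds $\mathbb E[h\Phi/4]$ by Jensen's inequality. By Markov's inequality, $h\Phi/4$ exceeds it by more than $n$ with probability at most $e^{-n}$. The sum in (1) is at most $\Phi$, and $\Delta(X,\hat X)\le\Delta(X,Z)+2\varepsilon n$. □

If $X$ is $(\varepsilon,\eta)$-dense and $\eta\ge16h^{-2}\ln m$, the error is $O(\min\{m,\varepsilon+\log(2n/\eta)\})$. This matches Proposition 3 for $n\ge4\eta$. Natural outliers are also tolerated, since $z$ true tuples without enough neighbors add at most $zm/n$ to $\rho$.

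**Example 2 (Example 1 continued).** *A minimum-change repair reduces the $0.4n$ errors per tuple to $O(\log n)$ on average.*

### 3.3 Approximation with Anchors

By Theorems 1 and 5, a minimum-change repair cannot in general be computed efficiently under the planted clique conjecture. We use a relaxation instead.

From now on we work in the Euclidean setting, and may assume $\varepsilon\le4m$. Fix $\gamma\in(0,1)$ and put $\lambda=N^\gamma$. We treat two cases together:

- **(a)** $\eta\ge\lambda$, with target error $D=\lambda\sqrt m$;
- **(b)** $\eta\ge\lambda\sqrt n$, with target error $D=\lambda$.

Let $s$ be the least power of two with $s\ge2/\gamma$. Put $k=s^2$, $\tau=\lambda^{-1/(4k)}$ and $L=C_0\ln N$, for a large constant $C_0$. We will use

$$\tau^{-2k}=\sqrt\lambda,\qquad\eta^{-1}\le\tau^2,\qquad\eta^k\ge m^s,\qquad\lambda^s\ge N^2,\qquad L^s\le C\sqrt\lambda.\tag{2}$$

We assume that $N$ exceeds a large constant. Otherwise, returning $Y$ already gives constant error.

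*3.3.1 Describing a Plausible Explanation.* Suppose we hold an estimate $\hat X$ whose error exceeds $R$ on at most $\beta$ tuples. We define a system $\mathcal S(\hat X,R,\beta)$ of polynomial constraints. Its variables are a table $X$, an error pattern $e$, neighbor weights $W$ and flags $o$. We reuse the letters $X,e$ because the true objects will form a solution.

Write $\xi_{ij}=e_{ij}-p$. For a tuple-shaped vector $v=(v_1,\dots,v_m)$, define

$$Q_i(v)=\sum_j\xi_{ij}\|v_j\|^2,\qquad g_{ia}=\big(\xi_{ij}(X_{ij}-X_{aj})\big)_{j\le m}.$$

Call a sequence of indices *unmatched* if some index occurs in it exactly once. The constraints are as follows.

**(S1)** *Agreement with the data.* $e_{ij}^2=e_{ij}$, $(1-e_{ij})(X_{ij}-Y_{ij})=0$ and $\|X_{ij}\|^2\le1$.

**(S2)** *Neighbors.* $0\le W_{ia}\le1/\eta$, all row and column sums of $W$ equal 1, and $W_{ia}(16\varepsilon-\|X_i-X_a\|^2)\ge0$.

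**(S3)** *Agreement with the estimate.* $o_i^2=o_i$, $\sum_io_i\le\beta$ and $(1-o_i)(R-\|X_i-\hat X_i\|^2)\ge0$.

**(S4)** *Errors are unrelated to the values.* For all $a$ and $i\ne i'$,

$$Q_i(X_i-X_a)^2\le L\|X_i-X_a\|^2,\qquad\langle g_{ia},g_{i'a}\rangle^2\le L\|X_i-X_a\|^2.$$

**(S5)** *Errors are unrelated to each other.* For all unmatched $(i_1,\dots,i_{2k})$ and $(j_1,\dots,j_s)$,

$$\Big(\sum_j\xi_{i_1j}\cdots\xi_{i_{2k}j}\Big)^2\le Lm,\qquad\sum_i\xi_{ij_1}\cdots\xi_{ij_s}\le\sqrt{Ln}.$$

**Lemma 6.** *Let the true table be $(\varepsilon,\eta)$-dense. With probability at least $1-1/N$ over $e$, the following holds for every adversary. Whenever $\hat X$ has error above $R$ on at most $\beta$ tuples, the true $(X,e)$ extends to a solution of $\mathcal S(\hat X,R,\beta)$.*

*Proof.* Constraint (S1) is immediate. For (S2), apply Lemma 4 to the metric $\sqrt\Delta$. The groups have diameter at most $4\sqrt\varepsilon$. Put $W_{ia}=1/|G|$ if $i,a$ lie in the same group $G$, and $W_{ia}=0$ otherwise. For (S3), flag the tuples with error above $R$.

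Constraints (S4) and (S5) do not involve $Y$ or $\hat X$. In (S4), condition on all rows of $e$ except row $i$. In (S5), condition on everything except a row or column that occurs once. Each sum then has the form $\sum_lc_l\xi_l$, with fixed $c_l$ and independent centered $\xi_l$ of range 1. Here $\sum_l c_l^2$ is at most $4\|X_i-X_a\|^2$ in (S4), and at most $m$ and $n$, respectively, in (S5). By Hoeffding's inequality, each constraint fails with probability at most $2e^{-L/2}$. There are $N^{O(k)}$ constraints, so a large $C_0$ suffices. □

*3.3.2 Relaxing the System.* We use the sum-of-squares method [13]. For polynomials $F,G$, write $F\preceq G$ if $G-F$ is a sum of terms of degree at most $\ell$, each of one of two kinds:

- a multiple of an equality constraint;
- a square times a possibly empty product of inequality constraints, each written as a nonnegative polynomial.

The constant $\ell=\ell(\gamma)$ is chosen large enough for the derivations below.

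Such inequalities can be added, and can be multiplied by any $H\succeq0$. In particular, $0\preceq F\preceq G$ gives $F^r\preceq G^r$ for constant $r$. We also have $2FG\preceq\theta F^2+G^2/\theta$ for $\theta>0$. For weights $w_i\succeq0$ with sum 1, we have Jensen's inequality

$$\Big(\sum_iw_iF_i\Big)^s\preceq\sum_iw_iF_i^s.$$

For exponent 2 the difference is $\sum_{i<i'}w_iw_{i'}(F_i-F_{i'})^2$, and repeated squaring gives exponent $s$. Equal weights give $(F_1+F_2+F_3)^s\preceq C(F_1^s+F_2^s+F_3^s)$.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\ell$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}F\le\tilde{\mathbb E}G$ whenever $F\preceq G$. Evaluation at a solution is one. Finding one is a semidefinite program of polynomial size.

All variables of a solution lie in $[-1,1]$, so we may require the same of all moments. The ellipsoid method then solves the program to exponentially small error in polynomial time. Our derivations have polynomially many terms with polynomially bounded coefficients. This error, and the rounding of irrational parameters, are therefore absorbed in the constants.

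*3.3.3 Shrinking the Set of Bad Tuples.* Algorithm 1 solves the relaxation a constant number of times. The constant $C_1$ comes from Lemma 8.

> **Algorithm 1:** Recover$(Y,\varepsilon,\eta)$
>
> **Input:** a dirty table $Y$ and thresholds $\varepsilon,\eta$
> **Output:** a repaired table $\hat X$
>
> 1. $\hat X:=Y$; $R:=\varepsilon+D$; $\beta:=n$;
> 2. **while** $\beta\ge1$ **do**
> 3. &emsp;find a pseudo-expectation $\tilde{\mathbb E}$ for $\mathcal S(\hat X,R,\beta)$, and leave the loop if there is none;
> 4. &emsp;$\hat X:=\tilde{\mathbb E}X$;
> 5. &emsp;$R:=C_1R$; $\beta:=\sqrt\tau\,\beta$; &emsp;// Lemma 8
> 6. **return** $\hat X$;

### 3.4 Approximation Performance

The first lemma says that one displacement $u$ of an anchor cannot align with the errors of many tuples. What matters is the polynomially small factor $\tau$.

**Lemma 7.** *Fix an anchor $a$, and put $\mu_i=\|X_i-X_a\|^2$. Let $w$ and $u$ be vectors of polynomials, possibly in further variables, with $0\preceq w_i\preceq1/\eta$, $\sum_iw_i=1$ and $\|u_j\|^2\preceq4$. Put $b=\|u\|^2$. In both cases (a) and (b),*

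$$\sum_iw_i\,Q_i(X_i-X_a+u)^s\preceq C\tau\Big(b^s+\sum_iw_i\mu_i^s+D^s\Big).$$

*Proof.* We have $Q_i(X_i-X_a+u)=Q_i(X_i-X_a)+2\langle g_{ia},u\rangle+Q_i(u)$. It suffices to bound the three terms separately. Constraint (S1) gives $-1\preceq\xi_{ij}\preceq1$ and $\xi_{ij}^2\preceq1$.

*First term.* By (S4),

$$Q_i(X_i-X_a)^s\preceq(L\mu_i)^{s/2}\preceq\tau\mu_i^s+L^s/\tau,$$

and $L^s/\tau\le C\tau D^s$ by (2).

*Second term.* Let $\Gamma=\sum_iw_i\,g_{ia}^{\otimes s}$. Then

$$\sum_iw_i\langle g_{ia},u\rangle^s=\langle\Gamma,u^{\otimes s}\rangle\preceq\tau b^s+\|\Gamma\|^2/\tau.$$

Expand $\|\Gamma\|^2=\sum_{i,i'}w_iw_{i'}\langle g_{ia},g_{i'a}\rangle^s$. Use $\|g_{ia}\|^2\preceq\mu_i$ on the diagonal and (S4) elsewhere. This gives

$$\|\Gamma\|^2\preceq\frac1\eta\sum_iw_i\mu_i^s+\sum_iw_i(L\mu_i)^{s/2}\preceq2\tau^2\sum_iw_i\mu_i^s+\frac{L^s}{\tau^2}.$$

By (2), $L^s/\tau^3\le C\tau D^s$.

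*Third term.* For $J=(j_1,\dots,j_s)\in[m]^s$, put $v_J=\prod_r\|u_{j_r}\|^2$ and $\xi_{iJ}=\prod_r\xi_{ij_r}$. Then $0\preceq v_J\preceq4^s$, $\sum_Jv_J=b^s$ and $Q_i(u)^s=\sum_Jv_J\xi_{iJ}$.

In case (a), put $A_J=\sum_iw_i\xi_{iJ}$. The univariate polynomial $1-z+z^{2k}$ is nonnegative, hence a sum of squares. Substituting $z=A_J/\tau$ gives $A_J\preceq\tau+\tau^{1-2k}A_J^{2k}$. Therefore

$$\sum_iw_iQ_i(u)^s=\sum_Jv_JA_J\preceq\tau b^s+4^s\tau\sqrt\lambda\sum_JA_J^{2k}.\tag{3}$$

Exchanging the order of summation,

$$\sum_JA_J^{2k}=\sum_{i_1,\dots,i_{2k}}w_{i_1}\cdots w_{i_{2k}}\Big(\sum_j\xi_{i_1j}\cdots\xi_{i_{2k}j}\Big)^s.$$

By (S5), the unmatched sequences contribute at most $(Lm)^{s/2}$. Every other sequence has at most $k$ distinct indices. There are constantly many patterns of equal indices, and each has total weight at most $\eta^{-k}$. So these sequences contribute at most $Cm^s\eta^{-k}\le C$. The last term of (3) is thus at most $C\tau\sqrt\lambda\,(Lm)^{s/2}\le C\tau D^s$.

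In case (b), use $w_i\preceq1/\eta$ and the fact that $s$ is even:

$$\sum_iw_iQ_i(u)^s\preceq\frac1\eta\sum_Jv_J\sum_i\xi_{iJ}.$$

By (S5), the unmatched $J$ contribute at most $(\sqrt{Ln}/\eta)\,b^s\preceq C\tau b^s$. Every other $J$ has at most $s/2$ distinct indices, so the sum of $v_J$ over these $J$ is at most $C(1+b)^{s/2}$. Since $n/\eta\le\sqrt n$, they contribute at most

$$C\sqrt n\,(1+b)^{s/2}\preceq\tau(1+b)^s+Cn/\tau\preceq C\tau(b^s+D^s).$$

The last step uses $n/\tau^2\le N^2\le\lambda^s$. □

We now compare two explanations of the same dirty table.

**Lemma 8.** *There is a constant $C_1\ge1$ with the following property. Let $R\ge\varepsilon+D$, and suppose the truth extends to a solution of $\mathcal S(\hat X,R,\beta)$. Then the table computed in Line 4 has error at most $C_1R$ on all but $\sqrt\tau\beta$ tuples.*

*Proof.* Take two copies of the system, one unprimed and one primed. At the end we substitute the true solution for the unprimed variables and apply $\tilde{\mathbb E}$ to the primed ones. Until then the copies are symmetric. Put

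$$y_i=X_i-X_i',\qquad\delta_i=\|y_i\|^2,\qquad f_i=1-(1-o_i)(1-o_i').$$

Since $\delta_i\preceq2\|X_i-\hat X_i\|^2+2\|X'_i-\hat X_i\|^2$, constraint (S3) gives

$$f_i^2=f_i,\qquad\sum_if_i\preceq2\beta,\qquad(1-f_i)\delta_i\preceq4R.\tag{4}$$

*Step 1: the tables differ only on exposed cells.* By (S1), $(1-e_{ij})(1-e'_{ij})\|y_{ij}\|^2=0$. Hence $(1-e_{ij}-e'_{ij})\|y_{ij}\|^2=-e_{ij}e'_{ij}\|y_{ij}\|^2\preceq0$. Summing over $j$,

$$h\delta_i\preceq Q_i(y_i)+Q_i'(y_i).\tag{5}$$

*Step 2: only flagged anchors matter.* Let $\theta=h/28$. Expanding the square gives, for any vectors $v,z$,

$$\pm\big(Q_i(v+z)-Q_i(v)\big)\preceq\theta\|v\|^2+(1+1/\theta)\|z\|^2.\tag{6}$$

For an anchor $a$, put $H_{ia}=Q_i(X_i-X'_a)$, $\mu_{ia}=\|X_i-X_a\|^2$ and $\mu'_{ia}=\|X'_i-X'_a\|^2$. Then

$$\mu_{ia}\preceq3(\delta_i+\delta_a+\mu'_{ia}).\tag{7}$$

Apply (6) with $v=y_i$ and $z=X'_i-X'_a$:

$$Q_i(y_i)\preceq H_{ia}+\theta\delta_i+C\mu'_{ia}.$$

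By (S4), $Q_i(X_i-X_a)\preceq\frac\theta LQ_i(X_i-X_a)^2+\frac L\theta\preceq\theta\mu_{ia}+\frac L\theta$. Apply (6) with $v=X_i-X_a$ and $z=y_a$, and then apply (7):

$$H_{ia}\preceq2\theta\mu_{ia}+C(\delta_a+L)\preceq6\theta\delta_i+C(\delta_a+\mu'_{ia}+L).$$

Multiply the last inequality by $1-f_a$, and use (4) and $L\le CR$. Splitting $H_{ia}=f_aH_{ia}+(1-f_a)H_{ia}$, we obtain

$$Q_i(y_i)\preceq7\theta\delta_i+C(R+\mu'_{ia})+f_aH_{ia}.$$

Average over $a$ with weights $W'_{ia}$, and use (S2):

$$Q_i(y_i)\preceq7\theta\delta_i+CR+U_i,\qquad\text{where }U_i=\sum_aW'_{ia}f_aH_{ia}.$$

Define $U'_i$ by exchanging the two copies. The symmetric bound holds for $Q'_i(y_i)$. Since $14\theta=h/2$, inequality (5) yields

$$\delta_i\preceq CR+\tfrac2h(U_i+U'_i).\tag{8}$$

*Step 3: flagged anchors affect few tuples.* Put $T=\sum_i(U_i^s+U_i'^s)$ and $M=\sum_if_i\delta_i^s$. Raise (8) to the power $s$, multiply by $f_i$, and sum:

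$$M\preceq C(\beta R^s+T).\tag{9}$$

By Jensen's inequality, $U_i^s\preceq\sum_aW'_{ia}f_aH_{ia}^s$. For each $a$, apply Lemma 7 with $w_i=W'_{ia}$ and $u=y_a$. Then use (7), (S2) and $\varepsilon+D\le R$:

$$\sum_iU_i^s\preceq C\tau\sum_af_a\Big(\delta_a^s+\sum_iW'_{ia}\delta_i^s+R^s\Big).$$

By (4), $\delta_i^s\preceq f_i\delta_i^s+(4R)^s$. The rows and columns of $W'$ sum to 1, so

$$\sum_af_a\sum_iW'_{ia}\delta_i^s\preceq M+2\beta(4R)^s.$$

Thus $\sum_iU_i^s\preceq C\tau(M+\beta R^s)$, and the same holds for $U'$. With (9), we get $T\preceq C\tau(T+\beta R^s)$. For large $N$ we have $C\tau\le1/2$ and $2C\tau\le\sqrt\tau$. Hence

$$T\preceq\sqrt\tau\,\beta R^s.\tag{10}$$

*Step 4: rounding.* Substitute the truth and apply $\tilde{\mathbb E}$. We have $(\tilde{\mathbb E}F)^2\le\tilde{\mathbb E}F^2$, and hence $(\tilde{\mathbb E}F)^s\le\tilde{\mathbb E}F^s$. By (10), at most $\sqrt\tau\beta$ tuples have $\tilde{\mathbb E}U_i>R$ or $\tilde{\mathbb E}U'_i>R$. For every other tuple, (8) gives

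$$\|X_i-\tilde{\mathbb E}X'_i\|^2\le\tilde{\mathbb E}\delta_i\le C_1R.\qquad\square$$

**Theorem 9.** *Fix $p\in(0,1/2)$ and $\gamma\in(0,1)$. Algorithm 1 runs in polynomial time. Let $X$ be any $(\varepsilon,\eta)$-dense table in the Euclidean setting. With probability at least $1-1/N$, for every adversary and every tuple $i$,*

$$\Delta(X_i,\hat X_i)\le\begin{cases}C(\varepsilon+N^\gamma\sqrt m)&\text{if }\eta\ge N^\gamma,\\[2pt]C(\varepsilon+N^\gamma)&\text{if }\eta\ge N^\gamma\sqrt n.\end{cases}$$

*Proof.* Each round multiplies $\beta$ by $\sqrt\tau=N^{-\gamma/(8k)}$. So there are at most $8k/\gamma+1$ rounds, each taking polynomial time.

Work on the event of Lemma 6. We claim that at every test in Line 2, at most $\beta$ tuples have error above $R$. This holds initially because $\beta=n$. If it holds before a round, then Lemma 6 makes the system feasible, and Lemma 8 restores the claim after Line 5. At the end $\beta<1$, so every tuple has error at most $R\le C_1^{8k/\gamma+1}(\varepsilon+D)$. □

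Theorem 9 bounds the worst tuple, while Theorem 1 holds even for the average. So for $n=m$ and $n^\gamma\le\eta\le n^{1/2-\gamma}$, under the conjecture, $1/2$ is the right exponent for both measures.

## 4 APPLICATION TO CLUSTERING

We report no experiments. Instead, we derive the effect of the repair on clustering.

In an $(\varepsilon,\eta)$-dense table, every tuple is a core point of DBSCAN [10]. The *true clusters* are therefore the connected components of the graph that joins true tuples at distance at most $\varepsilon$.

**Corollary 10.** *Under the assumptions of Theorem 9, let $E$ be its error bound. Suppose that tuples in different true clusters have $\Delta>(\sqrt\varepsilon+4\sqrt E)^2$. With probability at least $1-1/N$, DBSCAN on $\hat X$ with thresholds $(\sqrt\varepsilon+2\sqrt E)^2$ and $\eta$ returns exactly the true clusters.*

*Proof.* In the metric $\sqrt\Delta$, each pairwise distance in $\hat X$ is within $2\sqrt E$ of its true value. True neighbors therefore remain neighbors. So all tuples are core points, and each true cluster stays connected. Tuples from different clusters remain more than $\sqrt\varepsilon+2\sqrt E$ apart. □

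**Example 3 (Example 1 continued).** *Take $\gamma=0.025$, so that $N^\gamma=n^{0.05}$. Algorithm 1 leaves $O(n^{0.55})$ errors in each tuple, against a separation of about $2n^{0.6}$. All $n^{0.9}$ groups are recovered exactly, even if the wrong values are chosen by an adversary.*

For $n=m$ and $\eta\le n^{1/2-\gamma}$, the required separation is also essentially optimal under the conjecture. In the instances of Theorem 1, distinct true tuples are more than $n^{1/2-\gamma}$ apart with high probability. Given the true clusters, majority votes would recover $X$ with high probability. So no polynomial-time algorithm finds the clusters at that separation.

## 5 RELATED WORK

**Clustering and Cleaning.** DORC [24] substitutes whole tuples, and DISC [23] adjusts single values. The distance constraints and the aim of saving outliers come from these papers. Their guarantees concern repair cost. Work on optimal repairs under dependencies, such as [18], studies the complexity of minimizing that cost. De Sa et al. [8] model a dirty database as the output of a noisy channel applied to a random clean one. We use neither a prior on the truth nor a model of the wrong values.

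**Cellwise Errors.** The cellwise model is due to Alqallaf et al. [2]; see [17] for a survey. The closest recovery result we know is by Kong, Qiao and Sen [19], who also combine random locations with adversarial values. They recover Gaussian data of rank $r$ with $c$ errors per tuple when $rc=O(m)$. At a constant error rate, this means constant rank. Robust PCA [6] needs low rank and incoherence, and [21] estimates a mean using linear redundancy among attributes. These results can be more precise than ours where they apply. They do not cover general dense tables, which may have full rank.

**Denoising and Mixtures.** For independent mean-zero noise, neighborhood smoothing [25] attains squared error $O(\sqrt{n\log n})$ per row on piecewise Lipschitz graphons. The logarithm in Theorem 5 comes from counting partitions, as in [14], and its proof uses a margin argument in the style of [22]. Even, Giraud and Verzelen [11] establish low-degree thresholds for clustering, sparse clustering and biclustering under Gaussian noise. The guarantees in [11, 14, 25] do not allow adversarial values.

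**Sum of Squares and Semirandom Models.** Mixing random and adversarial choices follows [12]. Turning a proof of identifiability into an algorithm is the method of [16, 20], and our case (b) uses their style of moment bound. The near-orthogonality of products in (S5) is in the spirit of the certificates for semirandom planted clique [3, 5]; see also [15] for many random cliques. In those problems the planted objects have a known form. Here the signal is an arbitrary dense table. The new ingredients that handle it are the anchor decomposition in Lemma 7 and the shrinking argument in Lemma 8.

## 6 CONCLUSION

When errors fall at random places at a rate below one half, distance constraints suffice to recover a table in which no tuple is clean. In the $L^1$ setting with $C\log m\le\eta\le n/4$, minimum change attains the optimal average error. In the Euclidean setting with $\eta\ge(nm)^\gamma$, every tuple can be recovered in polynomial time. The additive error drops from about $\sqrt m$ to $(nm)^\gamma$ as $\eta$ passes $\sqrt n$. For square tables, both exponents are optimal under the planted clique conjecture.

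Three questions remain open. The first is whether a practical algorithm attains these bounds. The second is whether Theorem 9 extends to natural outliers and to arbitrary metrics such as edit distance. The third is whether the evidence in Proposition 2 can be turned into a reduction.
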